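# Minimax-Optimal Best-of-Both-Worlds Algorithms for Contextual Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits with $K$ base arms, actions of at most $m$ arms, and losses that are linear in an i.i.d. context of dimension $d$. We give an algorithm with adversarial regret $\mathcal O(\sqrt{mKdT\ln(eK/m)})$. A new lower bound matches this rate up to a universal constant when $d\ge\ln(K/m)$ and $K/m$ is large. In the stochastic regime, the same algorithm has regret $\mathcal O(mKd\ln^2T/\Delta_{\min})$ at every horizon, and $\mathcal O(mKd\ln(2Kd)\ln T/\Delta_{\min})$ up to an additive term independent of $T$. The coefficient of $\ln T$ is optimal up to the factor $\ln(2Kd)$. Both stochastic bounds extend to corrupted losses. The previous guarantee, due to Li, Schneider, Aleksić and Kuhn, is larger by a factor of at least $\sqrt m\ln T$ in the adversarial regime and grows as $\ln^3T$ in the stochastic regime. Its leading terms also depend on the smallest eigenvalue of the context covariance, and ours do not.

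## 1 Introduction

A platform that shows each visitor up to $m$ of $K$ items, and records the response to every item shown, faces a *contextual combinatorial semi-bandit*. The responses may follow a fixed linear model of the visitor's features, or the model may change arbitrarily over time. A best-of-both-worlds (BOBW) algorithm aims for $\ln T$ regret in the first case and $\sqrt T$ regret in the second, without being told which case holds.

Li et al. (2026) gave the first BOBW algorithm for this problem. Let $\lambda$ be the smallest eigenvalue of the second-moment matrix of the contexts, so that $\lambda\le1/d$. Their main theorem bounds the adversarial and stochastic regret by

$$\mathcal O\Big(m\ln T\sqrt{KT\ln(K/m)/\lambda}\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{m^{3/2}K\ln^2T\,\ln(KT)}{\lambda\,\Delta_{\min}}\Big),$$

respectively. They name the excess factors $\ln T$ and $\sqrt m$ as open problems. We remove both in their model, where the learner can draw samples from the context distribution.

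**Challenges.** There are two obstacles to sharp bounds.

- **Estimation Bias.** Matrix geometric resampling is accurate only under forced exploration. This brings $1/\lambda$ and further factors of $m$ and $\ln T$ into the regret.
- **Logarithmic Growth with Contexts.** The self-bounding analysis of the Shannon entropy loses a factor $\ln T$. The Tsallis entropy avoids this loss without contexts, but its known contextual analysis pays for the inverse probability of the rarest context (Kato and Ito, 2025).

**Contributions.**

- **Optimal Adversarial Regret with a BOBW Guarantee.** We build a loss estimator whose bias and variance are controlled by exchangeability alone. With this estimator, Follow-the-Regularized-Leader (FTRL) needs no forced exploration and improves both bounds above by a factor of at least $\sqrt m\ln T$ when $K\ge2m$ (Section 2).
- **Stochastic Regret of Order $\ln T$.** We add a stage that plays an estimated optimal policy and audits it with about $Kd\ln(2Kd)$ probes, times a gap-dependent factor, per doubling of time. This keeps the earlier guarantees and attains the optimal growth in $T$ (Section 3).
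- **A Matching Lower Bound.** The factor $\sqrt{\ln(K/m)}$, which is absent without contexts, is necessary here (Section 4).

### 1.1 Related Work

**(i) Contextual Combinatorial Bandits.** Without contexts, the minimax semi-bandit regret is $\Theta(\sqrt{mKT})$ (Audibert et al., 2014), and Zimmert et al. (2019) obtain BOBW guarantees. Zierahn et al. (2023) introduced the adversarial contextual problem and gave a lower bound of order $\sqrt{mKdT}$. Qin and Zhang (2026) treat stochastic rewards with general function classes. The closest work to ours is Li et al. (2026).

**(ii) Adversarial Linear Contextual Bandits.** We use the ghost-sample analysis of Neu and Olkhovskaya (2020). Luo et al. (2021) and Dai et al. (2023) replace forced exploration by bonuses, which gives $\widetilde{\mathcal O}(\sqrt{KdT})$ regret for $m=1$. Liu et al. (2023) and van Erven et al. (2025) need no context simulator but pay higher powers of the dimension. These works give no gap-dependent bounds.

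**(iii) Best-of-Both-Worlds Algorithms.** For $m=1$, Kuroki et al. (2024) obtain $\ln T$ stochastic regret when the covariance is known, and Kato and Ito (2025) do so for finitely many contexts. Section 2 builds on the entropy-adaptive learning rates of Ito et al. (2022, 2024) and on self-bounding (Zimmert and Seldin, 2021). Section 3 follows the test-and-switch approach of Bubeck and Slivkins (2012) and Auer and Chiang (2016).

**Table 1.** Orders of the regret bounds, simplified using $d\le1/\lambda$.

| | Adversarial | Stochastic |
|---|---|---|
| Zierahn et al. (2023) | $m\sqrt{KT/\lambda}$, up to logarithms | N/A |
| Kuroki et al. (2024), $m=1$ | $(K/\lambda)\sqrt{T\ln K}$ | $K^2\ln K\ln T/(\lambda^2\Delta_{\min})$ |
| Li et al. (2026) | $m\ln T\sqrt{KT\ln(K/m)/\lambda}$ | $m^{3/2}K\ln^2T\ln(KT)/(\lambda\Delta_{\min})$ |
| Theorem 2.1 | $\sqrt{mKdT\ln(eK/m)}$ | $mKd\ln^2T/\Delta_{\min}$ |
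| Theorem 3.1 | $\sqrt{mKdT\ln(eK/m)}$ | $mKd\ln(2Kd)\ln T/\Delta_{\min}$, plus a term free of $T$ |

## 2 Best-of-Both-Worlds Algorithm with Optimal Adversarial Regret

Fix $m\le K$, a horizon $T\ge3$, and an action set $\mathcal A\subseteq\{A\in\{0,1\}^K:\|A\|_1\le m\}$ with at least two elements. Arms that belong to no action are discarded.

**Interaction Protocol.** The environment fixes coefficients $\theta_{t,k}\in\mathbb R^d$ in advance. In round $t$, the learner sees a context $X_t\sim\mathcal D$ from a set $\mathcal X\subseteq\mathbb R^d$ and plays $A_t\in\mathcal A$. It suffers $\langle A_t,\ell_t\rangle$ and observes $\ell_{t,k}$ whenever $(A_t)_k=1$. It may also draw independent samples from $\mathcal D$. Write $\mu_t(x)=(\langle x,\theta_{t,k}\rangle)_{k\le K}$, $\Sigma=\mathbb E[X_tX_t^\top]$ and $\lambda=\lambda_{\min}(\Sigma)$.

**Assumption 1.** Contexts and coefficients have Euclidean norm at most $1$. The pairs $(X_t,\ell_t)$ are independent across rounds, $\ell_t\in[-1,1]^K$, and $\mathbb E[\ell_t\mid X_t]=\mu_t(X_t)$.

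The noise may be dependent across arms. The regret against a policy $u:\mathcal X\to\mathcal A$ is

$$\mathcal R_T(u)=\mathbb E\sum_{t=1}^T\langle A_t-u(X_t),\mu_t(X_t)\rangle .$$

It is largest for $u^\star(x)\in\arg\min_A\sum_t\langle A,\mu_t(x)\rangle$, and we put $\mathcal R_T=\mathcal R_T(u^\star)$.

The *adversarial regime* imposes nothing further. In the *corrupted stochastic regime*, there are $\theta_1,\dots,\theta_K$ in the unit ball such that

$$\sum_{t=1}^T\max_{A\in\mathcal A}\sum_k(A)_k\|\theta_{t,k}-\theta_k\|_2\le C .$$

The *stochastic regime* is the case $C=0$. Let $u^\circ(x)$ be the optimal action under $(\theta_k)_k$, and let $\Delta_A(x)=\sum_k(A-u^\circ(x))_k\langle x,\theta_k\rangle$. With infima over $x\in\mathcal X$ and $A\ne u^\circ(x)$, define

$$\Delta_{\min}=\inf\Delta_A(x),\qquad\gamma=\inf\frac{\Delta_A(x)}{\|A-u^\circ(x)\|_1},\qquad\kappa=\frac{Kd}{\gamma}.$$

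We assume $\Delta_{\min}>0$ in these two regimes. Since $\Delta_{\min}/(2m)\le\gamma\le1$,

$$Kd\le\kappa\le\frac{2mKd}{\Delta_{\min}} .$$

If $\mathcal A$ consists of all $m$-sets, each gap is a sum of gaps of single swaps. Then $\kappa=2Kd/\Delta_{\min}$, with no dependence on $m$.

Let $H(a)=-\sum_ka_k\ln a_k$ and $\bar H=m\ln(eK/m)$. On $\operatorname{conv}(\mathcal A)$ we have $0\le H\le\bar H\le K$. Let $\mathcal T_i=\{2^i,\dots,2^{i+1}-1\}$, and let $G^+$ denote the pseudo-inverse of $G$.

> **Algorithm 1: FTRL with exchangeable loss estimates**
>
> Set $\beta_0=0$. In each round $t$, with $i$ such that $t\in\mathcal T_i$:
>
> 1. Set $\beta_t=\beta_{t-1}+\sqrt{Kd\big/\big(\bar H+\sum_{s\in\mathcal T_i,\,s<t}H(\bar A_s(X_s))\big)}$ and $M_t=\lfloor\beta_t\rfloor$.
> 2. Define $\bar A_t(x)=\arg\min_{a\in\operatorname{conv}(\mathcal A)}\ \sum_{s<t}\langle a,\hat\ell_s(x)\rangle-\beta_tH(a)$.
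> 3. Observe $X_t$ and play a random $A_t\in\mathcal A$ with mean $\bar A_t(X_t)$.
> 4. Put $(X^1,A^1)=(X_t,A_t)$. For $j=2,\dots,M_t$, draw $X^j\sim\mathcal D$ and sample $A^j$ from $X^j$ as in Step 3. Store $G_{t,k}=\sum_{j\le M_t}(A^j)_kX^j(X^j)^\top$ for each $k$.
> 5. With $w=(G_{t,k}+xx^\top)^+x$, define
> $$h_{t,k}(x)=\langle w,x\rangle,\qquad\hat\ell_{t,k}(x)=M_t(A_t)_k\langle w,X_t\rangle\,\ell_{t,k}-h_{t,k}(x).$$

The matrix inverted in Step 5 contains both the observed context and the query point $x$. Including the query point is the device of Vovk (2001) and Azoury and Warmuth (2001). Our leverage calculation follows Forster and Warmuth (2002).

We have $1\le M_t\le t\sqrt{Kd}$. Round $t$ solves $M_t$ instances of the convex program and sampling problem used by Li et al. (2026), and performs $\operatorname{poly}(K,d,t)$ further operations. The algorithm needs none of $T$, $\lambda$, $\gamma$ and $C$.

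**Theorem 2.1 (Best-of-both-worlds guarantee).** *Algorithm 1 has the following guarantees.*

*(i) In the adversarial regime, $\mathcal R_T\le68\sqrt{mKdT\ln(eK/m)}$.*

*(ii) In the corrupted stochastic regime, $\mathcal R_T=\mathcal O\big(\kappa\ln^2T+\sqrt{\kappa C}\,\ln T\big)$.*

Throughout, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

### 2.1 Regret Analysis

Let $\mathbb E_t$ denote expectation given everything before round $t$. Let $X_0\sim\mathcal D$ be an independent ghost context. The first lemma shows that the estimates are optimistic, and that the leverage $h_{t,k}$ controls both their bias and their variance.

**Lemma 2.2 (Bias and variance control).** *For all $t,k,x$, with $\bar h(x)=\mathbb E_t[h_{t,k}(x)]$,*

$$0\le\mu_t(x)_k-\mathbb E_t[\hat\ell_{t,k}(x)]\le2\bar h(x),\qquad\mathbb E_t[\hat\ell_{t,k}(x)^2]\le2M_t\bar h(x),\qquad|\hat\ell_{t,k}(x)|\le\tfrac32\beta_t .$$

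*Moreover, $\mathbb E_t[\bar A_t(X_0)_k\,\bar h(X_0)]\le d/\beta_t$.*

The entropy sum in Step 1 restarts in each dyadic period. This balances penalty and stability period by period, without a logarithmic loss.

**Lemma 2.3 (Regret in terms of entropy).** *Let $U_i=\bar H+\sum_{t\in\mathcal T_i,\,t\le T}H(\bar A_t(X_t))$. Then*

$$\mathcal R_T\le14\sum_{i=0}^{\lfloor\log_2T\rfloor}\mathbb E\sqrt{Kd\,U_i}.$$

**Lemma 2.4 (Entropy near an action).** *For $a\in[0,1]^K$ and $u\in\{0,1\}^K$, we have $H(a)\le\ln(eT)\|a-u\|_1+K/T$.*

Appendix A.1 proves these lemmas and derives Theorem 2.1.

## 3 Auditing Scheme for Logarithmic Stochastic Regret

To remove the second factor $\ln T$, we estimate the coefficients once and play the resulting policy until an audit rejects it. The audit only has to detect that the coefficients have moved, which takes fewer samples than estimating them again. It does so by repeating one randomly chosen measurement, as in the norm estimators of Cutkosky et al. (2022) and Maiti et al. (2026).

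An adversary could change the losses between repetitions. We therefore place the repetitions at a random time scale, where any bounded sequence is nearly stationary. This principle appears in Drucker (2013) and in the local repetition lemma of Feige et al. (2017).

Let $B_0$ be a sufficiently large universal constant, and put

$$B=\lfloor(\ln T)^{1/20}\rfloor,\qquad z=Kd,\qquad\alpha=B^{-3},\qquad J=B^8 .$$

The scheme is used only when $B\ge\max\{B_0,z\}$. It relies on three constructions.

**Cells.** Partition the unit ball into the Voronoi cells $c$ of a maximal $B^{-2}$-separated subset $\{x_c\}$. Every point is within $B^{-2}$ of its center. There are at most $(3B^2)^d\le2^{B^2}$ cells. Let $p_c=\mathcal D(c)$.

**Queries.** Given estimates $\hat\theta_k$, let $\hat u_c$ minimize $\sum_k(A)_k\langle x_c,\hat\theta_k\rangle$ over $\mathcal A$, and put $\hat u(x)=\hat u_c$ for $x\in c$. A *query* is a pair $q=(c,A)$ with $A\ne\hat u_c$. Define

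$$D_q=\{k:(A)_k\ne(\hat u_c)_k\},\qquad g_q=\sum_k(A-\hat u_c)_k\langle x_c,\hat\theta_k\rangle .$$

A cell is *clear* if all its queries satisfy $g_q\ge|D_q|/B$. For such queries, put $\phi_{q,k}=\mathbf 1[k\in D_q]\,x_c/g_q$.

**Blocks.** Block $b=0,1,\dots$ has length $S_b=B^Jr_b$, where $r_0=4^B$ and $r_{b+1}=\lceil(1+\alpha)r_b\rceil$. Given estimates $\hat p_c$, a cell is *frequent* in block $b$ if $\hat p_cS_b\ge S_0$. Let $Q_b$ be the set of queries in frequent cells. Let $\nu_b$ be a distribution on $Q_b$ that maximizes $\sum_k\ln\det V_k$, where

$$V_k=\sum_{q\in Q_b}\nu_b(q)\,\phi_{q,k}\phi_{q,k}^\top$$

and the determinant is taken on the span of $\{\phi_{q,k}:q\in Q_b\}$. This is a design in the sense of Kiefer and Wolfowitz (1960).

> **Algorithm 2: Estimate, audit, fall back**
>
> If $B<\max\{B_0,z\}$, run Algorithm 1 throughout. Otherwise draw $T^5$ contexts from $\mathcal D$, and compute their cell frequencies $\hat p_c$ and second-moment matrix $\hat\Sigma$.
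>
> **Stage 1.** Play $KB^{18}$ segments of $2^{B^{10}}$ rounds each, with $B^{18}$ segments assigned to each arm. In one uniformly random round of each segment of arm $k$, play an action containing $k$ and record $X_t\ell_{t,k}$. Pass all other rounds to a single run of Algorithm 1. Let $Y_k$ be the average record of arm $k$.
>
> If $\lambda_{\min}(\hat\Sigma)<1/B$, go to Stage 3. Otherwise let $\hat\theta_k$ be the projection of $\hat\Sigma^{-1}Y_k$ onto the unit ball. If some cell with $\hat p_c>0$ is not clear, go to Stage 3.
>
> **Stage 2.** In blocks $b=0,1,\dots$, run Algorithm 3 and play $\hat u(X_t)$ in every round that it does not mark. After a block with an alarm, go to Stage 3.
>
> **Stage 3.** Run a fresh copy of Algorithm 1 until round $T$.

Let $\mathcal S$ be the set of integer powers of $2$ in $[1/(8\sqrt z),2B]$, and let $\chi(\sigma)=\min\{\sigma,\sigma^2\}$.

> **Algorithm 3: Audit of block $b$**
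>
> 1. Select level $\sigma\in\mathcal S$ with probability $64\alpha z\chi(\sigma)$. With the remaining probability, or if $Q_b$ is empty, do nothing.
> 2. Draw $q=(c,A)\sim\nu_b$ and a uniform $j\in\{0,\dots,J-1\}$. Cut the block into $B^j$ equal intervals and pick one of them, $I$, uniformly. Cut $I$ into equal consecutive windows $W_1,\dots,W_B$.
> 3. For $i=1,\dots,B$, set $n_i=2^{12}i^2|D_q|/(\sigma g_q)^2$. Independently mark each $t\in W_i$ with $X_t\in c$ with probability $n_i/(|W_i|\hat p_c)$. In a marked round, play $A$ or $\hat u_c$ with equal probability. Compute $Z_i\in\mathbb R^{D_q}$ by
> $$Z_{i,k}=\frac2{n_ig_q}\sum_{t\in W_i\text{ marked}}(A_t)_k\big(\ell_{t,k}-\langle X_t,\hat\theta_k\rangle\big).$$
> If $\|Z_i\|_2<\sigma/4$, end the audit without an alarm.
> 4. If no window ended the audit, raise an alarm.

The probabilities are valid. Those in Step 1 sum to at most $256/B$, and in Step 3 we have $n_i\le2^{18}B^5\le4^B\le|W_i|\hat p_c$. There are at most $2^{B^2+B}\le T$ queries, so each design is a convex program of size polynomial in $T$.

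**Theorem 3.1 (Logarithmic stochastic regret).** *Algorithm 2 has the following guarantees.*

*(i) In the adversarial regime, $\mathcal R_T=\mathcal O\big(\sqrt{mKdT\ln(eK/m)}\big)$.*

*(ii) In the corrupted stochastic regime, $\mathcal R_T=\mathcal O\big(\kappa\ln^2T+\sqrt{\kappa C}\,\ln T\big)$.*

*(iii) In the corrupted stochastic regime with $\lambda>0$, and with $\Gamma=\max\{Kd,1/\gamma,1/\lambda\}$,*

$$\mathcal R_T=\mathcal O\big(\kappa\ln(2Kd)\ln T+C+\Gamma^{42}\big).$$

In particular, $\limsup_{T\to\infty}\mathcal R_T/\ln T=\mathcal O(mKd\ln(2Kd)/\Delta_{\min})$ for fixed $C$. We have not optimized the exponent of $\Gamma$.

### 3.1 Regret Analysis

Let $\mathcal E$ be the event that all $\hat p_c$ and all entries of $\hat\Sigma$ are within $T^{-2}$ of their means. The next three lemmas are conditional on the history before Stage 2. They assume that $\mathcal E$ holds and that Stage 2 is entered. To complete the last block in the analysis, we set $\theta_{t,k}=0$ and $\ell_t=0$ for $t>T$.

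Let $I_b$ be the set of rounds in block $b$. For an interval $I$ and for $\delta\in(\mathbb R^d)^K$, define

$$\delta_{I,k}=\frac1{|I|}\sum_{t\in I}\theta_{t,k}-\hat\theta_k,\qquad\rho_b(\delta)=\max_{q\in Q_b}\sum_k|\langle\phi_{q,k},\delta_k\rangle| ,$$

with $\rho_b=0$ if $Q_b$ is empty. The seminorm $\rho_b$ measures a change of the coefficients in units of the estimated gaps.

**Lemma 3.2 (Detection).** *Given that block $b$ is reached, its alarm probability satisfies $\pi_b\ge8\alpha\big(\rho_b(\delta_{I_b})-\tfrac58\big)$.*

We split the regret of Stage 2 into two parts. The *exploitation regret* is $\mathbb E\sum_t\langle\hat u(X_t)-u^\star(X_t),\mu_t(X_t)\rangle$, and the *probing regret* is $\mathbb E\sum_t\langle A_t-\hat u(X_t),\mu_t(X_t)\rangle$. Both sums run over the rounds of Stage 2.

**Lemma 3.3 (Exploitation regret).** *In every regime, the exploitation regret is at most $2^{B^9}$.*

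Call the estimates *accurate* if $\max_k\|\hat\theta_k-\theta_k\|_2\le B^{-2}$.

**Lemma 3.4 (Probing regret).** *In every regime, the probing regret is $\mathcal O(\ln^2T)$. Suppose that $C<2^B$, $\gamma\ge2/B$ and the estimates are accurate. Then it is $\mathcal O(\kappa\ln(2z)\ln T+C)$, and an alarm occurs by round $T$ with probability at most $2^{-B}$.*

The proofs are in Appendix A.2.

## 4 Lower Bounds

**Theorem 4.1 (Adversarial lower bound).** *Let $K/m\ge3000$, $d\ge\ln(K/m)$ and $T\ge Kd^2/m$. There are an action set and a context distribution on which every algorithm, even one that knows $\mathcal D$, has*

$$\mathcal R_T=\Omega\big(\sqrt{mKdT\ln(K/m)}\big)$$

*for some coefficient sequence with noiseless losses $\ell_t=\mu_t(X_t)$.*

In the construction, each action hides words from a spherical code of dimension about $\ln(K/m)$. An action is best on the contexts that match its words. Few actions match any given context, so the learner must decode a constant fraction of all the words.

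For comparison with Theorem 3.1(iii), we also record what the classical argument of Lai and Robbins (1985) gives here.

**Proposition 4.2 (Stochastic lower bound).** *Let $\mathcal A$ consist of all $m$-sets, with $m\le K/2$, and let $0<\gamma\le1/(4\sqrt d)$. Suppose that an algorithm has $\sup_T\mathcal R_T/\sqrt T<\infty$ on every stochastic instance. Then $\liminf_T\mathcal R_T/\ln T\ge\kappa/32$ on some stochastic instance with this value of $\gamma$.*

## 5 Concluding Remarks and Limitations

One algorithm attains the minimax adversarial rate, in the range covered by Theorem 4.1, together with $\ln T$ stochastic regret. Three limitations remain.

First, a factor $\ln(2Kd)$ separates Theorem 3.1(iii) from Proposition 4.2, and Theorem 4.1 does not cover $d<\ln(K/m)$. Second, Algorithm 2 needs the horizon, and its improvement is established only once $\ln T$ exceeds a large polynomial in $\Gamma$. At moderate horizons the relevant result is Theorem 2.1. Third, both algorithms use a context simulator. They are also slower than the algorithm of Li et al. (2026), because the estimates are nonlinear in $x$ and must be stored round by round.

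## A Appendix

We write $z=Kd$ throughout.

### A.1 Proofs and Auxiliary Results for Section 2

**Proof of Lemma 2.2.** Drop the indices $t,k$ from $G$, $h$ and $M$. The vector $x$ lies in the range of $G+xx^\top$, so $(G+xx^\top)w=x$. Hence

$$Gw=(1-h)x,\qquad w^\top Gw=h(1-h),$$

and in particular $h\in[0,1]$. Given the past, the $M$ summands of $G$ are i.i.d. Therefore

$$\mathbb E_t\big[M(A_t)_kX_tX_t^\top\mid G\big]=G .$$

Put $Y=M(A_t)_k\langle w,X_t\rangle\ell_{t,k}$, so that $\hat\ell_{t,k}(x)=Y-h$. Since $w$ is a function of $G$ and $x$,

$$\mathbb E_t[Y\mid G]=w^\top G\theta_{t,k}=(1-h)\mu_t(x)_k,\qquad\mathbb E_t[Y^2\mid G]\le Mw^\top Gw=Mh(1-h).$$

Thus $\mu_t(x)_k-\mathbb E_t[Y-h\mid G]=h(1+\mu_t(x)_k)\in[0,2h]$. Similarly, $\mathbb E_t[(Y-h)^2\mid G]\le2Mh(1-h)+2h^2\le2Mh$. Also $(A_t)_k\langle w,X_t\rangle^2\le w^\top Gw\le1/4$, so $|Y-h|\le M/2+1\le\frac32\beta_t$.

For the last claim, put $X^0=X_0$ and sample $A^0$ from it as in Step 3. The vectors $v_j=(A^j)_kX^j$, $0\le j\le M$, are i.i.d. given the past. Their leverages $v_j^\top(\sum_iv_iv_i^\top)^+v_j$ sum to the rank of $\sum_iv_iv_i^\top$, which is at most $d$. The leverage of $v_0$ equals $(A^0)_kh_{t,k}(X_0)$. Its expectation is therefore at most $d/(M+1)\le d/\beta_t$. ∎

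**Proof of Lemma 2.3.** Fix $x$. Write $a_t=\bar A_t(x)$, $\hat\ell_t=\hat\ell_t(x)$ and

$$\Phi_t(\beta)=\min_{a\in\operatorname{conv}(\mathcal A)}\ \sum_{s\le t}\langle a,\hat\ell_s\rangle-\beta H(a).$$

Evaluating the objective at $a_t$ gives $\Phi_{t-1}(\beta_{t-1})\le\Phi_{t-1}(\beta_t)+(\beta_t-\beta_{t-1})H(a_t)$.

All coordinates of $a_t$ are positive, because $H$ has infinite slope at zero. First-order optimality of $a_t$ gives

$$\begin{aligned}\Phi_t(\beta_t)-\Phi_{t-1}(\beta_t)&\ge\min_{a\ge0}\Big\{\langle a,\hat\ell_t\rangle+\beta_t\sum_k\Big(a_k\ln\frac{a_k}{a_{t,k}}-a_k+a_{t,k}\Big)\Big\}\\&=\beta_t\sum_ka_{t,k}\big(1-e^{-\hat\ell_{t,k}/\beta_t}\big)\ \ge\ \langle a_t,\hat\ell_t\rangle-\frac1{\beta_t}\sum_ka_{t,k}\hat\ell_{t,k}^2 .\end{aligned}$$

The last step uses $e^{-y}\le1-y+y^2$ for $y\ge-3/2$. We have $\Phi_0(0)=0$ and $\Phi_T(\beta_T)\le\sum_t\langle u^\star(x),\hat\ell_t\rangle$. Summing over $t$ therefore yields

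$$\sum_t\langle a_t-u^\star(x),\hat\ell_t\rangle\le\sum_t(\beta_t-\beta_{t-1})H(a_t)+\sum_t\frac1{\beta_t}\sum_ka_{t,k}\hat\ell_{t,k}^2 .$$

Now take $x=X_0$ and apply Lemma 2.2. In conditional expectation, the $t$-th quadratic term is at most $2z/\beta_t$. Replacing $\hat\ell_t$ by $\mu_t(X_0)$ on the left costs at most $2z/\beta_t$ for the learner, and nothing for the comparator by optimism. Both $\beta_t$ and $\bar A_t(\cdot)$ are determined before round $t$, so $X_0$ can then be replaced by $X_t$. With $H_t=H(\bar A_t(X_t))$, we obtain

$$\mathcal R_T\le\mathbb E\sum_t\Big((\beta_t-\beta_{t-1})H_t+\frac{4z}{\beta_t}\Big).$$

Since $H_t\le\bar H$, the first term summed over $t\in\mathcal T_i$, $t\le T$, is at most

$$\sqrt z\sum_tH_t\Big(\sum_{s\in\mathcal T_i,\,s\le t}H_s\Big)^{-1/2}\le2\sqrt{zU_i}.$$

Every increment of $\beta$ in period $i$ is at least $\sqrt{z/U_i}$. Hence $\beta_t\ge2^i\sqrt{z/U_i}$ in period $i+1$, and $1/\beta_t$ sums to at most $2\sqrt{U_i/z}$ over that period. Finally, $1/\beta_1\le\sqrt{U_0/z}$. The second term thus contributes at most $12\sum_i\sqrt{zU_i}$. ∎

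**Proof of Lemma 2.4.** If $u_k=1$, use $-a_k\ln a_k\le1-a_k$. If $u_k=0$, use $-a_k\ln a_k=a_k\ln T+a_k\ln\frac1{a_kT}\le a_k\ln T+\frac1T$. ∎

**Proof of Theorem 2.1.** For (i), note that $U_i\le2^{i+1}\bar H$. Lemma 2.3 gives $\mathcal R_T\le14\sqrt{2z\bar HT}/(1-2^{-1/2})\le68\sqrt{z\bar HT}$.

For (ii), let $\tau=\ln(eT)$ and $F=\mathbb E\sum_t\|\bar A_t(X_t)-u^\circ(X_t)\|_1$. Since $u^\circ$ is binary, $F=\mathbb E\sum_t\|A_t-u^\circ(X_t)\|_1$. Hence $\mathcal R_T\ge\mathcal R_T(u^\circ)\ge\gamma F-2C$. There are at most $2\tau$ periods, so Lemmas 2.3 and 2.4 and the Cauchy–Schwarz inequality give

$$\mathcal R_T\le14\sqrt{2z\tau\big(2\tau\bar H+K+\tau(\mathcal R_T+2C)/\gamma\big)}.$$

We may assume $\mathcal R_T\ge0$. Using $\bar H\le K\le z\le\kappa$, we get $\mathcal R_T^2=\mathcal O\big(\tau^2(\kappa^2+\kappa\mathcal R_T+\kappa C)\big)$. Solving for $\mathcal R_T$ proves the claim. ∎

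### A.2 Proofs and Auxiliary Results for Section 3

Here $m,K,d\le z\le B$ and $B^{20}\le\ln T<(B+1)^{20}$. Numerical inequalities in $B$ hold because $B\ge B_0$. In particular, every level $\sigma\in\mathcal S$ satisfies $3/B\le\sigma/8$.

We consider only blocks that start by round $T$. There are at most $3\ln T/\alpha$ of them, and they satisfy $S_{b+1}\le(1+2\alpha)S_b$ and $S_b\le2T$. A frequent cell contains a simulated context, so it is clear and meets $\mathcal X$.

**Lemma A.1 (Window statistic).** *Condition on $\sigma$, $q=(c,A)$ and $I$, and on the audit reaching $W_i$. Let $\bar x_c=\mathbb E[X_t\mid X_t\in c]$. Then $p_c/\hat p_c\in[\frac12,\frac32]$, the expected number of marks in $W_i$ is at most $\frac32n_i$, and*

$$\mathbb EZ_{i,k}=\frac{p_c}{\hat p_c}\cdot\frac{\langle\bar x_c,\delta_{W_i,k}\rangle}{g_q},\qquad\mathbb P\Big(\|Z_i-\mathbb EZ_i\|_2\ge\frac\sigma8\Big)\le\frac1{4i^2}.$$

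*Proof.* We have $\hat p_c\ge S_0/S_b\ge1/T$, so $\mathcal E$ gives the bound on the ratio. The expected number of marks is $n_ip_c/\hat p_c$. Each $k\in D_q$ belongs to exactly one of $A$ and $\hat u_c$, so a marked round observes it with probability $1/2$. This gives the mean.

The rounds of $W_i$ contribute independently, and each residual is at most $2$ in absolute value. Therefore

$$\mathbb E\|Z_i-\mathbb EZ_i\|_2^2\le\frac32n_i\cdot\frac{4}{n_i^2g_q^2}\cdot4\cdot\frac{|D_q|}2=\frac{12\sigma^2}{2^{12}i^2}.$$

Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 3.2.** The claim is trivial if $Q_b$ is empty. Otherwise let $s_q(\delta)=(\sum_k\langle\phi_{q,k},\delta_k\rangle^2)^{1/2}$.

*Step 1: the design.* Fix $\delta$ with all $\|\delta_k\|_2\le2$, and write $s_q=s_q(\delta)$ and $\rho=\rho_b(\delta)$. Frequent cells are clear, so $s_q\le\rho\le2B$. Differentiating the design objective toward the point mass at $q$ gives $\sum_k\phi_{q,k}^\top V_k^+\phi_{q,k}\le\sum_k\operatorname{rank}V_k\le z$. By Cauchy–Schwarz,

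$$\rho^2\le z\sum_k\delta_k^\top V_k\delta_k=z\sum_q\nu_b(q)s_q^2 .$$

*Step 2: the levels.* If $s_q\ge1/(4\sqrt z)$, then $\mathcal S$ contains a level $\sigma\in[s_q/2,s_q]$. This level has $\chi(\sigma)\ge s_q^2/(4\max\{1,\rho\})$. The other queries contribute at most $1/(16z)$ to $\sum_q\nu_b(q)s_q^2$. Hence

$$\sum_q\nu_b(q)\sum_{\sigma\in\mathcal S,\ \sigma\le s_q}\chi(\sigma)\ \ge\ \frac{\rho^2-1/16}{4z\max\{1,\rho\}}\ \ge\ \frac{\rho-1/2}{4z}.\tag{1}$$

*Step 3: the random interval.* Pick a uniform round of the block. For $j=0,\dots,J$, average $(\theta_{t,k})_k$ over the interval of the $B^j$-fold partition that contains this round. These averages form a martingale in $\mathbb R^{Kd}$ with squared norm at most $K$. Its increments are orthogonal, so their expected squared norms sum to at most $K$. Since the audit chooses $j$ uniformly,

$$\mathbb E\,\frac1B\sum_{i=1}^B\|\delta_{W_i}-\delta_I\|_2^2\le\frac KJ .$$

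Call $I$ *stable* if $\max_i\|\delta_{W_i}-\delta_I\|_2\le B^{-2}$. By Markov's inequality, $I$ is unstable with probability at most $B^5K/J\le B^{-2}$.

*Step 4: the alarm.* Suppose that $I$ is stable and $\sigma\le s_q(\delta_I)$. In the definition of $s_q(\delta_I)$, replacing $\delta_I$ by $\delta_{W_i}$ changes the value by at most $B^{-2}/g_q\le1/B$. Replacing $x_c$ by $\bar x_c$ changes it by at most $2B^{-2}\sqrt{|D_q|}/g_q\le2/B$. By Lemma A.1,

$$\|\mathbb EZ_i\|_2\ge\tfrac12(\sigma-3/B)\ge\tfrac38\sigma\qquad\text{for all }i .$$

An alarm then occurs with probability at least $1-\sum_i1/(4i^2)\ge1/2$. Combining this with (1) gives

$$\pi_b\ge8\alpha\,\mathbb E\Big[\mathbf 1[I\text{ stable}]\big(\rho_b(\delta_I)-\tfrac12\big)\Big]\ge8\alpha\Big(\mathbb E\rho_b(\delta_I)-\tfrac12-\tfrac2B\Big).$$

Finally, $\mathbb E\delta_I=\delta_{I_b}$ and $\rho_b$ is convex, so Jensen's inequality proves the claim. ∎

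**Proof of Lemma 3.3.** Let $P_b$ be the probability of reaching block $b$, so that $P_{b+1}=P_b(1-\pi_b)$. Whether a block is reached is decided before it starts. The exploitation regret is therefore the $\mathcal D$-average of $\sum_bP_be_b(x)$, where

$$e_b(x)=\sum_{t\in I_b}\langle\hat u(x)-u^\star(x),\mu_t(x)\rangle .$$

Fix a cell $c$. If $c$ is not frequent in block $b$, then $p_cS_b\le2S_0$ by $\mathcal E$. This cell and block contribute at most $4mS_0$.

Suppose that $c$ first becomes frequent in block $b'$. It stays frequent afterwards. Also $p_cS_{b'}\le4S_0$, either because $b'=0$ or by the previous paragraph applied to $b'-1$. Take $x\in c$ with $u^\star(x)\ne\hat u_c$, and put $q=(c,u^\star(x))$. For $b\ge b'$, writing $\rho_b$ for $\rho_b(\delta_{I_b})$,

$$e_b(x)\le S_b\big(|D_q|B^{-2}-g_q+g_q\rho_b\big)\le S_bg_q\big(\rho_b-\tfrac78\big).$$

Lemma 3.2 and summation by parts give

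$$8\alpha\sum_{b\ge b'}P_bS_b\big(\rho_b-\tfrac58\big)\le\sum_{b\ge b'}S_b(P_b-P_{b+1})\le S_{b'}+2\alpha\sum_{b\ge b'}P_bS_b .$$

Hence $\sum_{b\ge b'}P_bS_b(\rho_b-\frac78)\le S_{b'}/(8\alpha)$. Since $0<g_q\le2m$, the blocks in which $c$ is frequent contribute at most $2mp_cS_{b'}/(8\alpha)\le mS_0/\alpha$.

Summing over cells and blocks bounds the exploitation regret by $2^{B^2}\cdot13mS_0\ln T/\alpha$. This is at most $2^{B^9}$, because $S_0=B^{B^8}4^B$. ∎

We record a consequence of accuracy. If the estimates are accurate, then

$$|\langle x_c,\hat\theta_k\rangle-\langle x,\theta_k\rangle|\le2B^{-2}\qquad\text{for all }x\in c\text{ and all }k.\tag{2}$$

Suppose also that $\gamma\ge2/B$ and $x\in c\cap\mathcal X$. By (2), the estimated loss of any $A$ exceeds that of $u^\circ(x)$ by at least $(\gamma-2B^{-2})\|A-u^\circ(x)\|_1$. Thus $\hat u_c=u^\circ(x)$, and all queries of $c$ satisfy

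$$g_q\ge\gamma|D_q|/2\ge|D_q|/B.\tag{3}$$

**Proof of Lemma 3.4.** We have $\sum_{\sigma\in\mathcal S}\chi(\sigma)/\sigma^2=\mathcal O(\ln(2z))$. So if every audit at level $\sigma$ has expected cost at most $L/\sigma^2$, the expected total cost is at most

$$\frac{3\ln T}\alpha\sum_{\sigma\in\mathcal S}64\alpha z\chi(\sigma)\frac L{\sigma^2}=\mathcal O\big(Lz\ln(2z)\ln T\big).\tag{4}$$

Only marked rounds contribute, and each costs at most $2m$. Since $n_i\le2^{12}i^2B^2/\sigma^2$, we can always take $L=\mathcal O(B^6)$. Then (4) is $\mathcal O(B^8\ln T)=\mathcal O(\ln^2T)$.

Now assume the additional hypotheses. A window $W_i\subseteq[T]$ has at least $4^B$ rounds, so $\|\delta_{W_i,k}\|_2\le B^{-2}+4^{-B}C\le2B^{-2}$. Lemma A.1 gives $\|\mathbb EZ_i\|_2\le3/B\le\sigma/8$. The audit therefore continues past $W_i$ with probability at most $1/4$. An alarm occurs by round $T$ with probability at most $4^{-B}\cdot3\ln T/\alpha\le2^{-B}$.

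Replacing $\theta_{t,k}$ by $\theta_k$ in the losses charged to marked rounds changes the probing regret by at most $2C$. After this replacement, (2) shows that a marked round costs at most $g_q+2|D_q|B^{-2}\le2g_q$. By (3), the expected cost of an audit is at most

$$\sum_i4^{-(i-1)}\cdot\tfrac32n_i\cdot2g_q=\mathcal O\Big(\frac{|D_q|}{g_q\sigma^2}\Big)=\mathcal O\Big(\frac1{\gamma\sigma^2}\Big).$$

Apply (4) with $L=\mathcal O(1/\gamma)$. ∎

**Lemma A.2 (Accuracy).** *Suppose that $C<4^{B^9}$. Given simulated contexts that satisfy $\mathcal E$ and $\lambda_{\min}(\hat\Sigma)\ge1/B$, the estimates are accurate with probability at least $1-2^{-B^9}$.*

*Proof.* The $B^{18}$ records of arm $k$ are independent, with coordinates in $[-1,1]$. The mean of each is $\Sigma$ times the average of $\theta_{t,k}$ over its segment. Hence $\|\mathbb EY_k-\Sigma\theta_k\|_2\le2^{-B^{10}}C\le B^{-4}$.

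By Hoeffding's inequality, all coordinates of all $Y_k$ are within $B^{-4}$ of their means, except with probability $2ze^{-B^{10}/2}\le2^{-B^9}$. Projection onto the unit ball does not increase the distance to $\theta_k$. On this event,

$$\|\hat\theta_k-\theta_k\|_2\le B\|Y_k-\hat\Sigma\theta_k\|_2\le B\big((\sqrt d+1)B^{-4}+dT^{-2}\big)\le B^{-2}.\qquad∎$$

**Proof of Theorem 3.1.** If $B<\max\{B_0,z\}$, parts (i) and (ii) are Theorem 2.1. Otherwise we use three observations.

- Given the forced rounds of Stage 1, the first run of Algorithm 1 faces a fixed subsequence of the coefficients. Given the history before Stage 3, so does the second run. Theorem 2.1 bounds the regret of each run against every policy, including $u^\star$.
- The forced rounds cost at most $2mKB^{18}\le2\ln T$.
- Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2(2^{B^2}+d^2)e^{-T/2}\le T^{-2}$. So $\mathcal E^c$ contributes at most $1$ to the regret of Stage 2.

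(i) On $\mathcal E$, Lemmas 3.3 and 3.4 bound the regret of Stage 2 by $2^{B^9}+\mathcal O(\ln^2T)=\mathcal O(\sqrt T)$.

(ii) The probing regret is $\mathcal O(\ln^2T)$. If $C\ge4^{B^9}$, the exploitation regret is at most $\sqrt C$ by Lemma 3.3.

Suppose that $C<4^{B^9}$. By Lemmas 3.3 and A.2, inaccurate estimates contribute at most $1$ to the exploitation regret. If the estimates are accurate and $x$ lies in a clear cell $c$, then (2) gives, for every query $q=(c,A)$,

$$\sum_{t=1}^T\langle A-\hat u_c,\mu_t(x)\rangle\ge T\big(g_q-2|D_q|B^{-2}\big)-2C\ge\frac T{2B}-2C>0 .$$

Thus $\hat u=u^\star$ on clear cells. If Stage 2 is entered, all other cells have $\hat p_c=0$, so their total mass is at most $2^{B^2}T^{-2}\le1/T$. The exploitation regret is therefore at most $2m+1$, which proves (ii).

(iii) By (ii), we always have $\mathcal R_T=\mathcal O(\kappa\ln^2T+C)$. If $B<\max\{B_0,2\Gamma\}$, then $\ln T=\mathcal O(\Gamma^{20})$ and $\kappa\le\Gamma^2$, so the claim follows. Otherwise $\kappa\ln^2T\le B^2(B+1)^{40}\le2^B$, and the claim follows if $C\ge2^B$.

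It remains to treat $B\ge\max\{B_0,2\Gamma\}$ and $C<2^B$. Stage 1 has at most $e^{B^{10}}$ rounds, so by Theorem 2.1(ii) it costs $\mathcal O(\kappa B^{20}+C)=\mathcal O(\kappa\ln T+C)$.

On $\mathcal E$ we have $\lambda_{\min}(\hat\Sigma)\ge2/B-dT^{-2}\ge1/B$. If the estimates are also accurate, (3) shows that Stage 2 is entered. Its exploitation regret is at most $2m+1$, as in (ii). By Lemmas 3.4 and A.2, its probing regret is

$$\mathcal O\big(\kappa\ln(2z)\ln T+C+2^{-B^9}\ln^2T\big).$$

Stage 3 is entered with probability at most $T^{-2}+2^{-B^9}+2^{-B}$. It then costs $\mathcal O(\kappa\ln^2T+C)=\mathcal O(2^B)$, so it contributes $\mathcal O(1)$. Adding the three stages proves (iii). ∎

### A.3 Proofs and Auxiliary Results for Section 4

**Proof of Theorem 4.1.** The notation in this proof is local. Put

$$N=\Big\lfloor\frac Km\Big\rfloor,\quad s=\Big\lfloor\frac{\ln N}4\Big\rfloor\ge2,\quad r=\Big\lfloor\frac{d-1}s\Big\rfloor,\quad n=\Big\lceil\frac{10T}{Nr}\Big\rceil,\quad\epsilon=\frac s{\sqrt{8n}}.$$

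The hypotheses give $d/4\le rs\le d$, $n\le11T/(Nr)$ and $\epsilon^2r\le1/80$. In particular, $\epsilon\le1/8$.

*The code.* Take a maximal $e^{-12}$-separated subset of the unit sphere of $\mathbb R^s$. Its projection onto $s-1$ coordinates is an $e^{-12}$-cover of the unit ball of $\mathbb R^{s-1}$. By volume, it has at least $e^{12(s-1)}\ge e^{4(s+1)}>N$ points. So there are unit vectors $y_1,\dots,y_N$ with $\langle y_j,y_{j'}\rangle\le1-c_0$ for $j\ne j'$, where $c_0=e^{-24}/2$.

*The instance.* As in Kveton et al. (2015), use $N$ disjoint actions of $m$ arms each, with identical losses within an action. The context is indexed by a uniform pair $(i,j)\in[r]\times[N]$. It equals $(1,e_i\otimes y_j)/\sqrt2$, padded with zeros.

For each action $a$ and each $i$, draw $J_{a,i}$ uniformly from $[N]$ and put $v_{a,i}=y_{J_{a,i}}$. Draw $\xi_{t,a}$ uniformly from $[-1,1]$. All draws are independent. In round $t$, every arm of $a$ has the coefficient vector

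$$\frac1{\sqrt2}\Big(\xi_{t,a},\ -\epsilon(1-\xi_{t,a}^2)\sum_ie_i\otimes v_{a,i}\Big),$$

whose norm is at most $1$.

Playing $a$ in context $(i,j)$ reveals only $Y/2$, where

$$Y=\xi_{t,a}+\omega(1-\xi_{t,a}^2),\qquad\omega=-\epsilon\langle y_j,v_{a,i}\rangle .$$

The mean loss of the action is $m\omega/3$. For $|\omega|\le1/4$, the map $\xi\mapsto Y$ is an increasing bijection of $[-1,1]$, and $Y$ has density

$$f_\omega(y)=\tfrac12\big(1-4\omega y+4\omega^2\big)^{-1/2}.$$

The bracket is at least $1/4$ and has second derivative $8$ in $\omega$. Hence $\partial_\omega^2\ln f_\omega(y)\ge-16$.

*The learner rarely matches.* Fix the learner's internal randomness and a round $t$. Say that $a$ *matches* $(i,j)$ if $J_{a,i}=j$. Given the history, let $\Lambda_{a,i}$ be the set of $j$ for which the learner would play $a$ in context $(i,j)$. It plays a matching action with probability

$$\frac1{Nr}\sum_{a,i}\mathbb P(J_{a,i}\in\Lambda_{a,i}).\tag{5}$$

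Call $(a,i)$ *light* if $|\Lambda_{a,i}|\le10$ and $a$ has so far been played at most $n$ times in contexts $(i,\cdot)$. We have $\sum_a|\Lambda_{a,i}|=N$ and $T/n\le Nr/10$. So at most $Nr/5$ pairs are not light.

Fix $(a,i)$ and all the other hidden indices. For $\|v\|_2\le2$, let $L_v$ be the density of the history before round $t$ when $v_{a,i}$ is replaced by $v$ in the observation densities. Let $\bar L$ be the average of $L_v$ over the ball of radius $2$, which is again a probability density. We compare $\bar L$ with $L_{y_j}$ by a local averaging argument like that of Kakade and Ng (2004).

Let $\zeta$ be uniform on the unit ball of $\mathbb R^s$, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq I/s$. On a history where $(a,i)$ is light, at most $n$ factors of $L_v$ depend on $v$. Jensen's inequality and the bound on $\partial_\omega^2\ln f_\omega$ give

$$\bar L\ge2^{-s}\,\mathbb E_\zeta L_{y_j+\zeta}\ge2^{-s}\exp\big(\mathbb E_\zeta\ln L_{y_j+\zeta}\big)\ge2^{-s}e^{-8n\epsilon^2/s}L_{y_j}=(2e)^{-s}L_{y_j}.$$

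Since $(2e)^s\le\sqrt N$,

$$\mathbb P\big((a,i)\text{ light},\ J_{a,i}\in\Lambda_{a,i}\big)=\frac1N\int_{\text{light}}\ \sum_{j\in\Lambda_{a,i}}L_{y_j}\le\frac{10(2e)^s}N\le\frac{10}{\sqrt N}<0.19 .$$

Thus (5) is at most $0.2+0.19=0.39$.

*The regret.* Compare with the policy that picks the action of least mean loss, given the hidden indices. The learner's excess mean loss is always nonnegative. It is at least $mc_0\epsilon/3$ when some action matches and the learner's action does not. Some action matches with probability $1-(1-1/N)^N\ge0.63$, so this event has probability at least $1/5$ in every round.

Averaged over the random coefficients, the regret is therefore at least

$$\frac{c_0}{15}\,m\epsilon T\ge\frac{c_0}{15}\,m\sqrt{\frac{TNrs^2}{88}}=\Omega\big(\sqrt{mKdT\ln(K/m)}\big).$$

Some fixed coefficient sequence attains this average. If $\Sigma\succ0$ is required, move a sufficiently small mass of $\mathcal D$ to the standard basis. This changes the bound by an arbitrarily small amount. ∎

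**Proof of Proposition 4.2.** Let the contexts be uniform on $e_1,\dots,e_d$, and let the losses be independent signs. Put $\theta_k=0$ for $k\le m$ and $\theta_k=2\gamma\mathbf 1$ for $k>m$. This instance has the prescribed value of $\gamma$. If $N_{k,i}$ counts the plays of arm $k$ in context $e_i$, then $\mathcal R_T=2\gamma\sum_{k>m}\sum_i\mathbb EN_{k,i}$.

Fix $k>m$ and $i$. Let $\mathbb P'$ be the law obtained by negating coordinate $i$ of $\theta_k$, and let $E=\{N_{k,i}\ge T/(2d)\}$. Under $\mathbb P'$, each round with context $e_i$ that omits $k$ costs at least $2\gamma$. That context occurs at least $3T/(4d)$ times, except with exponentially small probability. The regret hypothesis on the two instances therefore gives $\mathbb P(E)+\mathbb P'(E^c)\le T^{-1/2+o(1)}$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. By the chain rule,

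$$\mathrm{KL}(\mathbb P\|\mathbb P')=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\cdot\mathbb EN_{k,i}\le16\gamma^2\,\mathbb EN_{k,i}.$$

Hence $\mathbb EN_{k,i}\ge(1-o(1))\ln T/(32\gamma^2)$. Summing over the $(K-m)d\ge Kd/2$ pairs proves the claim. ∎
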